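# Lower Bounds for Inner-Product Methods on $\ell_p$ Regression and Other Linear Models under Error Bound Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced methods are often applied to linear models. The gradient-oracle lower bounds for finite sums do not cover these models, because $n$ gradient calls reveal all $n$ data vectors. We count inner products instead: a randomized, fully adaptive method may form linear combinations of the data for free, and pays for each inner product between them. For $L$-smooth components and a Hölderian error bound with parameters $(c,\theta)$, let $\kappa=Lc^2/\epsilon^{1-2\theta}$. We prove that reducing the optimality gap from $\epsilon_0$ to $\epsilon$ over a Euclidean ball takes $\Omega(\min\{\sqrt{n\kappa},n^{4/3}\})$ inner products, once $n$, $\kappa/n$ and $\epsilon_0/\epsilon$ exceed an absolute constant. The bound holds for $\ell_p$ regression with even $p$ and $\theta=1/p$, and for rescaled logistic, squared hinge and Huber losses. When $\kappa\le n^{5/3}$, restarted accelerated SVRG matches it up to an additive $O(n\log(\epsilon_0/\epsilon))$ for fixed $\theta<1/2$, and up to a factor $O(\log(\epsilon_0/\epsilon))$ for $\theta=1/2$. The main tool is a lower bound for solving linear systems from arbitrary adaptive linear measurements of the matrix.

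## 1 Introduction

Regression and classification with linear predictors lead to finite-sum problems of the form

$$\min_{x\in\Omega}F(x)\triangleq\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\ell(a_i^\top x,b_i),\tag{1}$$

where $a_i\in\mathbb R^d$ and each $f_i$ is convex with an $L$-Lipschitz gradient on $\Omega$. The problem satisfies a Hölderian error bound (HEB) with exponent $\theta\in(0,1/2]$ and growth parameter $c$ if

$$\|x-x_*\|\le c\,(F(x)-F_*)^\theta\qquad\text{for all }x\in\Omega,\tag{2}$$

where $x_*$ is the minimizer nearest to $x$. For a target accuracy $\epsilon$, we write

$$\kappa\triangleq Lc^2/\epsilon^{1-2\theta}.$$

Xu, Lin and Yang [1] showed that variants of the stochastic variance reduced gradient (SVRG) method [2] need $O(n+\kappa)$ component gradients, up to logarithmic factors, even when $c$ is unknown. All of their applications have the form (1). Their example with $\theta<1/2$ is $\ell_p$ regression, for which $\theta=1/p$.

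How far can the term $\kappa$ be reduced on these problems? Acceleration [3] gives $\sqrt{n\kappa}$, which is the optimal order for general finite sums [4]. However, the lower bound of [4] does not apply to (1). The gradient of $f_i$ is a multiple of $a_i$, so an oracle algorithm can read the data in one pass and then solve the problem without further calls. Moreover, linear structure does allow faster methods in some regimes, such as least squares with $d\ll n$ [8].

We therefore charge for the operation through which SVRG learns about the data, namely the inner product.

**Definition 1** (Inner-product method). *Let $\Gamma=(a_i^\top a_j)_{i,j\le n}$ be the Gram matrix of the data. An inner-product method repeatedly chooses $\alpha,\alpha'\in\mathbb R^n$ and receives the exact value of*

$$\Big\langle\sum_i\alpha_ia_i,\ \sum_j\alpha'_ja_j\Big\rangle=\alpha^\top\Gamma\alpha'.$$

*It then outputs the coefficients of a point $\hat x=\sum_i\hat\alpha_ia_i$. All choices are arbitrary measurable functions of the previous answers and a random seed. The cost is the number of queries.*

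Let $\Omega$ be a Euclidean ball centered at the starting point $0$. A component gradient or a projection then costs one query, and a full gradient costs $n$. Thus the three algorithms of [1] are inner-product methods. So are SAGA, Katyusha, Kaczmarz methods, conjugate gradients and L-BFGS, including versions with line searches, adaptive sampling or unlimited memory.

We show that every such method needs $\Omega(\sqrt{n\kappa})$ queries to reduce the gap by a large constant factor when $Cn\le\kappa\le n^{5/3}$, where $C$ is an absolute constant. This remains true if a query may return any linear functional $\operatorname{tr}(M\Gamma)$, which we call a *linear measurement*.

The difficulty is that the method adapts after every scalar. After a matrix-vector product, the unexplored part of a Gaussian matrix is a smaller Gaussian matrix, but scalar queries leave no such structure. Our argument does not track what a single run has learned. It writes the answers from many independent runs into one Gaussian matrix. If the runs are short, they barely overwrite each other. The matrix then has more directions near its spectral edge than a Gaussian matrix can have.

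## 2 Related work

Woodworth and Srebro [4] proved lower bounds for all randomized finite-sum algorithms, using components that depend on many hidden directions. Lan and Zhou [5] treated methods that satisfy a span condition and use a fixed sampling distribution. Arjevani and Shamir [6] and Hannah et al. [7] treated oblivious methods, whose update coefficients cannot depend on the oracle's answers. That class excludes data-driven searches such as Algorithm 3 of [1].

On the algorithmic side, leverage score sampling replaces $\sqrt{n\kappa}$ by $\sqrt{d\kappa}$ for least squares, up to logarithmic factors [8]. Our instances have $d$ proportional to $n$. Logarithmic dependence on $1/\epsilon$ is possible for $\ell_p$ regression by solving linear systems [9], and for consistent quartic problems by adapting to curvature [10]. It is therefore not evident that the general HEB rate is ever necessary for $\ell_p$ regression.

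The closest lower bounds count matrix-vector products. They are due to Simchowitz, El Alaoui and Recht [11] for eigenvectors, and to Simchowitz [12], Braverman et al. [13], and Dereziński, Epperly and Meyer [14] for linear systems. A product with $\Gamma$ can simulate one inner product, but it contains $n$ of them. The bounds obtained by this simulation thus lose a factor of $n$. Theorem 5 recovers that factor, although it covers a narrower range of condition numbers than [13, 14] and has no factor $\log(1/\epsilon)$.

Scalar queries have been studied for vector-matrix-vector products [15, 16] and for kernel entries [18]. For general linear measurements, Kacham and Woodruff [17] bound the number of adaptive rounds. We know of no earlier bound of order (dimension) $\times\sqrt{\text{condition number}}$ for fully adaptive linear measurements.

We borrow from [12, 13] the idea of using a linear solver to find an extreme eigenvector. Our parameter $\beta$ is a Gaussian analogue of the revealment of Schramm and Steif [19]. Running many copies of an algorithm to produce an impossible configuration is familiar from work on local algorithms [20].

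## 3 Inner-product complexity under the HEB condition

We first fix notation. Vector norms are Euclidean. We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, and $A\asymp B$ if $A\lesssim B\lesssim A$. The constants $C_0,C_1,\dots$ are absolute and at least $1$.

A convex differentiable function $\phi:\mathbb R\to\mathbb R$ is a *regular loss* if it is twice continuously differentiable near $0$, with $\phi'(0)\ne0$ and $\phi''(0)>0$. An example is $\phi(t)=(t-1)^p$ for even $p\ge2$. Let $\mathcal P(\phi,n,L,c,\theta,\epsilon_0)$ be the class of problems (1) such that:

- $f_i(x)=\omega\,\phi(a_i^\top x)$ for a common weight $\omega>0$;
- $\Omega$ is a Euclidean ball centered at $0$, and each $\nabla f_i$ is $L$-Lipschitz on $\Omega$;
- the HEB condition (2) holds and $F(0)-F_*\le\epsilon_0$.

The method is told everything except the vectors $a_i$. It *solves* the class if, on every instance, it returns $\hat x\in\Omega$ with $F(\hat x)-F_*\le\epsilon$ with probability at least $1/2$.

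**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\phi$ be a regular loss and $\theta\in(0,1/2]$. Suppose $n\ge C$, $\kappa\ge Cn$ and $\epsilon_0\ge C\epsilon$. If an inner-product method solves $\mathcal P(\phi,n,L,c,\theta,\epsilon_0)$ with at most $T$ queries, then*

$$T\ge\frac1C\min\left\{\sqrt{\frac{nLc^2}{\epsilon^{1-2\theta}}},\ n^{4/3}\right\}.$$

*This holds even if $d\le n/2$ and the method may make arbitrary linear measurements of $\Gamma$.*

The proof occupies Sections 4 and 5. For comparison, we record the upper bound obtained by restarting Katyusha [3], using the argument of [1, Theorem 2]. We claim no novelty for it.

**Proposition 3.** *For $\epsilon\le\epsilon_0/2$, the class $\mathcal P(\phi,n,L,c,\theta,\epsilon_0)$ is solved by an inner-product method of cost*

$$O\left(n\log\frac{\epsilon_0}{\epsilon}+\sqrt{n\kappa}\,\min\left\{\log\frac{\epsilon_0}{\epsilon},\ \frac1{1-2\theta}\right\}\right).$$

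*Proof.* Extend each loss affinely outside the interval $\{a_i^\top x:x\in\Omega\}$. This makes $f_i$ convex and $L$-smooth on $\mathbb R^d$ without changing it on $\Omega$. By [3, Theorem 4.1], $S$ epochs of Katyusha$^{\rm ns}$ started from $x$ return a point with expected gap

$$O\left(\frac{F(x)-F_*}{S^2}+\frac{L\|x-x_*\|^2}{nS^2}\right).$$

These epochs use $O(nS)$ inner products.

Let $\epsilon_j=2^{-j}\epsilon_0$. If the current expected gap is at most $\epsilon_j$, then (2) and Jensen's inequality give $\mathrm E\|x-x_*\|^2\le c^2\epsilon_j^{2\theta}$. Hence $O\big(1+(Lc^2\epsilon_j^{2\theta-1}/n)^{1/2}\big)$ epochs reduce the expected gap to $\epsilon_{j+1}$. Sum these costs over all $j$ with $\epsilon_j>\epsilon/2$, and apply Markov's inequality to the final gap. $\square$

**Remark:** First, suppose that the hypotheses of Theorem 2 hold and $\kappa\le n^{5/3}$. For fixed $\theta<1/2$, the complexity is $\Theta(\sqrt{n\kappa})$ whenever $\log(\epsilon_0/\epsilon)\le\sqrt{\kappa/n}$. For $\theta=1/2$, it is $\Theta(\sqrt{n\kappa})$ when $\epsilon_0/\epsilon$ is a large constant. We do not prove that the factor $\log(\epsilon_0/\epsilon)$ is necessary.

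Second, some upper limit on $\kappa$ is unavoidable, since $n(n+1)/2$ queries determine $\Gamma$. A bound of order $\sqrt{n\kappa}$ must therefore fail for $\kappa\gg n^3$. Between $n^{5/3}$ and $n^3$ our bounds do not match.

Third, the lower bound holds when $c$ is known, so it also holds when $c$ is unknown. It is a worst-case bound, and the hard instances depend on $\epsilon$.

Fourth, operations on individual coordinates of the features, such as the $\ell_1$ proximal mapping, are outside the model.

## 4 Lower bounds for adaptive linear measurements

We work with complex matrices because they admit an exact formula that shortens the spectral estimates. Let $\mathbb H$ be the real vector space of $r\times r$ Hermitian matrices, with inner product $\langle A,B\rangle=\operatorname{tr}(AB)$ and norm $\|\cdot\|_F$. Its dimension is $r^2$. A GUE matrix $W$ is a centered Gaussian vector in $\mathbb H$ with covariance $\mathrm{Id}/r$. A measurement returns $\langle M,W\rangle$ for a chosen $M\in\mathbb H$.

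### 4.1 The spectral edge

Let $N(s)$ be the number of eigenvalues of $W$ in $[2-s,\infty)$. We use two published facts. The first is the formula of Haagerup and Thorbjørnsen [21]:

$$\mathrm E\operatorname{tr}e^{tW}=r\,e^{t^2/(2r)}\sum_{k=0}^{r-1}\frac{\pi_k\,t^{2k}}{k!\,(k+1)!},\qquad\pi_k=\prod_{j=1}^k\Big(1-\frac jr\Big).\tag{3}$$

The second is that the eigenvalues form a determinantal process with a real symmetric kernel $K$ [22, Section 3.2]. With $J=[2-s,\infty)$, this gives

$$\operatorname{Var}N(s)=\mathrm EN(s)-\iint_{J\times J}K^2\le\mathrm EN(s).\tag{4}$$

The following estimates are standard, and we derive them for completeness. We write $A_+$ for the positive part of a Hermitian matrix $A$.

**Lemma 1.** *There are constants $C_0\ge16$ and $C_1$ such that, whenever $C_0r^{-2/3}\le s\le1$:*

*(a) $\mathrm EN(s)\le C_1rs^{3/2}$ and $\mathrm E\|(W-(2-s)I)_+\|_F^2\le C_1rs^{7/2}$.*

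*(b) With probability at least $0.98$, both $\|W\|_{\rm op}\le2+s$ and $N(s)\ge\max\{400,\ rs^{3/2}/C_1\}$.*

*Proof.* The hypothesis implies $r\ge64$. Let $Z(t)=\mathrm E\operatorname{tr}e^{t(W-2I)}$. We first show that

$$Z(t)\asymp rt^{-3/2}\qquad\text{for }1\le t\le r^{2/3}.\tag{5}$$

For the upper bound, use $\pi_k\le e^{-k^2/(2r)}\le e^{(t^2-2tk)/(2r)}$ and set $u=te^{-t/(2r)}\ge t/2$. The right side of (3) is at most

$$re^{t^2/r}\sum_{k\ge0}\frac{u^{2k}}{k!(k+1)!}=\frac{re^{t^2/r}}{2\pi}\int_{-2}^2e^{uz}\sqrt{4-z^2}\,dz\lesssim re^{t^2/r+2u}u^{-3/2}.$$

Since $t^2/r+2u\le2t+t^3/(4r^2)\le 2t+1/4$, the upper bound follows.

For the lower bound, keep the terms with $t\le k\le t+\sqrt t$. There are at least $\lfloor\sqrt t\rfloor$ of them. Each satisfies $k\le r/2$, $k(k+1)-t^2\le5r$ and $k^3\le8r^2$. Using $\log(1-z)\ge-z-z^2$ on $[0,1/2]$, we get

$$e^{t^2/(2r)}\pi_k\ge\exp\Big(\frac{t^2-k(k+1)}{2r}-\frac{k^3}{r^2}\Big)\gtrsim1.$$

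Stirling's formula gives $t^{2k}/(k!(k+1)!)\gtrsim e^{2t}/t^2$ for these $k$. This proves (5).

Part (a) follows from (5) and the pointwise bounds

$$\mathbf 1\{\lambda\ge2-s\}\le e\cdot e^{(\lambda-2)/s},\qquad(\lambda-2+s)_+^2\le s^2e^{2(\lambda-2)/s}.$$

For (b), take $t=\Lambda/s$, where $2\le\Lambda\le C_0/2$. Split the eigenvalues at $2-s$ and apply Cauchy–Schwarz to those above it:

$$Z(t)\le\sqrt{\mathrm EN(s)\,Z(2t)}+e^{-\Lambda/2}Z(t/2).$$

By (5), a large absolute constant $\Lambda$ makes the last term at most $Z(t)/2$. Hence $\mathrm EN(s)\gtrsim rs^{3/2}\ge C_0^{3/2}$, with an implied constant independent of $C_0$. For large $C_0$, Chebyshev's inequality and (4) give $N(s)\ge\mathrm EN(s)/2\ge400$ with probability at least $0.99$.

Finally, $W$ and $-W$ have the same law, so

$$\Pr(\|W\|_{\rm op}>2+s)\le2e^{-sr^{2/3}}Z(r^{2/3})\lesssim e^{-C_0}.$$

This is at most $0.01$ for large $C_0$. $\square$

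### 4.2 Finding a vector near the edge

Consider an algorithm that makes at most $m$ measurements of $W$ and outputs a unit vector $v\in\mathbb C^r$, where $r\ge2$. Call a run *successful* if $v^*Wv\ge2-\delta$, and let $\rho$ be the probability of success.

We make two changes that preserve $\rho$. First, the algorithm draws a Haar unitary matrix $U$, runs on $U^*WU$, and multiplies its output by $U$. A measurement $M$ of $U^*WU$ is the measurement $UMU^*$ of $W$. Second, it makes the extra measurement $vv^*$ at the end.

The *transcript* consists of the random seed, including $U$, and all the answers. It determines

$$P=\text{the orthogonal projector in }\mathbb H\text{ onto the span of the queries},\qquad X=\mathbf 1\{\text{success}\}\,vv^*,$$

as well as the revealed part $PW$. The following procedure is used only in the analysis.

---

**Algorithm 1** Writing $k$ independent runs into one matrix

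1. Draw a GUE matrix $V_0$.
2. **for** $j=1,\dots,k$ **do**
3. &emsp;Run the algorithm with a fresh seed on a fresh GUE matrix $W_j$, obtaining $P_j$ and $X_j$.
4. &emsp;Set $V_j=P_jW_j+(\mathrm{Id}-P_j)V_{j-1}$.
5. **end for**
6. **Output:** $V_k$ and $X_1,\dots,X_k$.

---

Let $\mathcal F_j$ be generated by $V_0$ and the first $j$ runs. The next lemma shows that overwriting preserves the law of the matrix and, on average, erases earlier runs slowly.

**Lemma 2.** *Algorithm 1 has the following properties.*

*(a) Every $V_j$ is a GUE matrix, and $\langle V_j,X_j\rangle=\langle W_j,X_j\rangle$.*

*(b) The matrices $X_j$ are independent, with $\mathrm EX_j=(\rho/r)I$.*

*(c) There is $\beta\in[0,1]$ with $\beta\le(m+1)/(r^2-1)$ such that*

$$\mathrm E[V_k\mid\mathcal F_j]=(1-\beta)^{k-j}V_j+\zeta_{k-j}\frac{\operatorname{tr}V_j}{r}I$$

*for some numbers $\zeta_{k-j}\in[-1,1]$.*

*Proof.* Conditionally on the transcript, $(\mathrm{Id}-P)W$ is a centered Gaussian vector with covariance $(\mathrm{Id}-P)/r$. This follows by induction on the number of queries. Indeed, the next query $M$ is determined by the current transcript. Its answer reveals only the coordinate of $(\mathrm{Id}-P)W$ along $(\mathrm{Id}-P)M$, and the orthogonal coordinates are independent of that one.

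Consequently, replacing $(\mathrm{Id}-P)W$ by $(\mathrm{Id}-P)V$, for an independent GUE matrix $V$, preserves the law of $W$. Induction on $j$ gives the first claim of (a). The second holds because $X_j$ lies in the range of $P_j$. The conditional law also shows that

$$\mathrm E[PW]=\mathrm E\big[\mathrm E[W\mid\text{transcript}]\big]=0.\tag{6}$$

The matrix $U^*WU$ is independent of $U$. Hence the law of $X$ and the law of the range of $P$ are invariant under unitary conjugation. Thus $\mathrm EX$ is a multiple of $I$ with trace $\rho$. The runs are independent, so (b) follows.

The self-adjoint operator $\mathrm EP$ commutes with unitary conjugation. It therefore maps $I$ to $\beta'I$ for some $\beta'\in[0,1]$, and it preserves the space of traceless matrices. Conjugation acts irreducibly on that space, so $\mathrm EP$ acts there as a scalar $\beta\in[0,1]$. Taking the trace of the operator gives

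$$(r^2-1)\beta\le\mathrm E\operatorname{rank}P\le m+1.$$

Run $i$ is independent of $\mathcal F_{i-1}$, so (6) gives $\mathrm E[V_i\mid\mathcal F_{i-1}]=(\mathrm{Id}-\mathrm EP)V_{i-1}$. Iterating proves (c), with $\zeta_l=(1-\beta')^l-(1-\beta)^l$. $\square$

**Theorem 4.** *There is a constant $C_2$ such that the following holds for $C_0r^{-2/3}\le\delta\le1/C_2$. Suppose a randomized algorithm makes at most $m$ adaptive linear measurements of a GUE matrix $W$ and, with probability at least $1/4$, outputs a unit vector $v$ with $v^*Wv\ge2-\delta$. Then*

$$m+1\ge\frac{r}{C_2\sqrt\delta}.$$

*Proof.* Let $s=8\delta$ and $k=\lceil32C_1rs^{3/2}\rceil$. Since $rs^{3/2}\ge1$, we have $k\lesssim r\delta^{3/2}$. For large $C_2$ we also have $s\le1$ and $k\le r$. Run Algorithm 1 and put $S=\sum_{j=1}^kX_j$. We bound $\mathrm E\langle2I-V_k,S\rangle$ from both sides.

If run $j$ succeeds, Lemma 2(a) and (c) give

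$$\mathrm E[\langle V_k,X_j\rangle\mid\mathcal F_j]\ge(1-\beta)^{k-j}(2-\delta)-\frac{|\operatorname{tr}V_j|}r\ge2-\delta-2\beta k-\frac{|\operatorname{tr}V_j|}r.$$

If it fails, then $X_j=0$. The variable $\operatorname{tr}V_j$ is standard normal, and $1/r\le\delta/4\le\rho\delta$. Summing over $j$ gives

$$\mathrm E\langle2I-V_k,S\rangle\le k\big(\rho(\delta+2\beta k)+1/r\big)\le2k\rho\,(\delta+\beta k).\tag{7}$$

For the other direction, let $Y=(V_k-(2-s)I)_+$, so that $2I-V_k\succeq sI-Y$. Lemma 2(b) gives

$$\mathrm E\operatorname{tr}S=k\rho,\qquad\mathrm E\|S\|_F^2=k\rho+k(k-1)\rho^2/r\le2k\rho.$$

The matrix $S$ is positive semidefinite, and $V_k$ is a GUE matrix. Cauchy–Schwarz and Lemma 1(a) therefore give

$$\mathrm E\langle2I-V_k,S\rangle\ge sk\rho-\sqrt{2k\rho\cdot C_1rs^{7/2}}\ge\frac{sk\rho}2=4\delta k\rho.\tag{8}$$

The second inequality uses $k\rho\ge8C_1rs^{3/2}$.

Comparing (7) and (8) yields $\beta k\ge\delta$. By Lemma 2(c),

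$$m+1\ge(r^2-1)\,\delta/k\gtrsim r/\sqrt\delta.$$

The implied constant does not depend on $C_2$, so enlarging $C_2$ completes the proof. $\square$

### 4.3 Solving a linear system

Let $G=(2+2\delta)I-W$. Identifying $\mathbb C^r$ with $\mathbb R^{2r}$ turns $G$ into a real symmetric matrix with the same eigenvalues, each repeated twice. A linear measurement of this real matrix costs one measurement of $W$. A product of $G$ with a known vector costs $2r$ measurements.

A random right-hand side has little weight on the small eigenvalues of $G$, so a solver of constant accuracy could ignore them. We therefore spend a small part of the measurement budget on preparing a harder right-hand side.

**Lemma 3.** *There is a constant $C_3$ with the following property. Let $C_0r^{-2/3}\le\delta\le1/3$, and let $q$ be a positive integer with $q^2\delta\le1$. With at most $2r(q-1)$ measurements, one can compute a vector $y$ such that, with probability at least $0.9$,*

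$$\delta I\preceq G\preceq5I,\qquad\|y\|\le1,\qquad y^*G^{-1}y\le q^2,\qquad\|G^{-1}y\|^2\ge\frac{q^3}{C_3\sqrt\delta}.\tag{9}$$

*Proof.* The Fejér kernel defines a polynomial $Q$ of degree $q-1$ through

$$Q(5\sin^2\vartheta)=\Big(\frac{\sin q\vartheta}{q\sin\vartheta}\Big)^2.$$

On $(0,5]$ we have $0\le Q(\gamma)\le\min\{1,5/(q^2\gamma)\}$. If $\gamma=5\sin^2\vartheta\le5/q^2$ with $\vartheta\in(0,\pi/2]$, then $q\vartheta\le\pi/2$. In that case $Q(\gamma)\ge4/\pi^2>1/3$.

Draw a standard complex Gaussian vector $\xi$ and compute $z=Q(G)\xi$ using $q-1$ products. Let $\mathcal E$ be the event in Lemma 1(b) with $s=\delta$. On $\mathcal E$, the eigenvalues $\gamma_1,\dots,\gamma_r$ of $G$ lie in $[\delta,5]$. For every $s>0$,

$$\mathrm E\big[\mathbf 1_{\mathcal E}\,\#\{i:\gamma_i\le s\}\big]\le C_1rs^{3/2}.$$

Indeed, the count is zero for $s<\delta$, at most $N(s)$ for $\delta\le s\le1$, and at most $r$ for $s>1$. Integrating over level sets shows that every nonincreasing function $H\ge0$ satisfies

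$$\mathrm E\Big[\mathbf 1_{\mathcal E}\sum_iH(\gamma_i)\Big]\lesssim r\int_0^\infty H(s)\sqrt s\,ds.$$

Apply this to $H(s)=\min\{1,25/(q^4s^2)\}$ and to $H(s)/s$. We obtain

$$\mathrm E[\mathbf 1_{\mathcal E}\|z\|^2]\lesssim r/q^3,\qquad\mathrm E[\mathbf 1_{\mathcal E}\,z^*G^{-1}z]\lesssim r/q.$$

By Markov's inequality, there is an absolute constant $C'$ such that $\|z\|^2\le C'r/q^3$ and $z^*G^{-1}z\le C'r/q$ hold on $\mathcal E$, except on a set of probability $0.02$.

Exactly $N(\delta)$ eigenvalues satisfy $\gamma_i\le3\delta$. On $\mathcal E$, each of them has $Q(\gamma_i)\ge1/3$. Given $W$, the squared moduli of the corresponding coordinates of $\xi$ are independent, with mean and variance $1$. On $\mathcal E$, their sum is at least $N(\delta)/2$ except with conditional probability $4/N(\delta)\le0.01$. In that case,

$$\|G^{-1}z\|^2\ge\frac{N(\delta)}{2\cdot9\cdot(3\delta)^2}\gtrsim\frac r{\sqrt\delta}.$$

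Thus $y=z/\sqrt{C'r/q^3}$ satisfies (9). The total failure probability is at most $0.05$. $\square$

**Theorem 5.** *There are absolute constants $\eta,\sigma\in(0,1)$ and $C_4$ such that the following holds for $C_0r^{-2/3}\le\delta\le1/C_4$. A randomized algorithm is given $y\in\mathbb R^{2r}$ with $\|y\|\le1$. It makes at most $T$ adaptive linear measurements of a real symmetric matrix $G$ with $\delta I\preceq G\preceq5I$. If, for every such input, it returns $\alpha$ with $\|G\alpha-y\|\le\eta$ with probability at least $1/2$, then*

$$T\ge\sigma r/\sqrt\delta.$$

*Proof.* Set

$$\sigma=\frac1{900\,C_2^2C_3},\qquad\eta=\frac{\sigma^{3/2}}{2\sqrt{C_3}},\qquad q=\Big\lceil\frac\sigma{\sqrt\delta}\Big\rceil,\qquad\delta'=\frac{36C_3\delta}\sigma.$$

Choose $C_4$ so large that $\delta\le\sigma^2$ and $\delta'\le1/C_2$. Then $q\le2\sigma/\sqrt\delta$, so Lemma 3 applies.

Take $G=(2+2\delta)I-W$, compute $y$ by Lemma 3, and run the solver with a fresh seed. On invalid inputs we stop it after $T$ measurements and accept any output. With probability at least $0.45$, both (9) and $\|G\alpha-y\|\le\eta$ hold.

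On this event, (9) gives $\|G^{-1}y\|\ge2\eta/\delta$ and $\|G^{-1/2}y\|\le2\sigma/\sqrt\delta$. Therefore

$$\|\alpha\|\ge\|G^{-1}y\|-\frac\eta\delta\ge\frac\eta\delta,\qquad\|G^{1/2}\alpha\|\le\|G^{-1/2}y\|+\frac\eta{\sqrt\delta}\le\frac{3\sigma}{\sqrt\delta}.$$

The unit vector $v=\alpha/\|\alpha\|$ then satisfies $v^*Gv\le9\sigma^2\delta/\eta^2=\delta'$. Hence $v^*Wv\ge2-\delta'$.

The whole procedure uses at most $T+2r(q-1)$ measurements. Since $\delta\le\delta'\le1/C_2$, Theorem 4 gives

$$T+\frac{4\sigma r}{\sqrt\delta}\ge T+2r(q-1)+1\ge\frac r{C_2\sqrt{\delta'}}=\frac{5\sigma r}{\sqrt\delta}.\qquad\square$$

**Remark:** Theorem 5 is tight up to a constant in its range, because Chebyshev iteration reaches residual $\eta$ with $O(1/\sqrt\delta)$ products. For this task, choosing each scalar measurement freely and adaptively saves at most a constant factor over grouping the measurements into matrix-vector products.

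## 5 Applications to regression and classification

We now encode the linear system of Theorem 5 in an instance of (1). Each equation becomes two data vectors that point in opposite directions. The ratio of their lengths encodes the right-hand side.

*Proof of Theorem 2.* Let $r=\lfloor n/4\rfloor$, $d=2r$, and

$$\delta=\max\Big\{\frac{368\,n}{\eta^2\kappa},\ C_0r^{-2/3}\Big\}.$$

For large $C$, the hypotheses give $\delta\le1/C_4$. Let $(G,y)$ be any input allowed in Theorem 5. Let $u_1,\dots,u_d$ be the columns of $G^{1/2}$, so that $u_i^\top u_j=G_{ij}$ and $\|u_i\|^2\le5$.

**The instance.** For $h>0$, put

$$\psi(t)=\frac{\phi(ht)}{h^2\phi''(0)}.$$

Since $\phi$ is regular, we can choose $h$ small enough, depending only on $\phi$ and $\delta$, that

$$\tfrac12\le\psi''(t)\le2\quad\text{for }|t|\le4/\sqrt\delta,\qquad|\psi'(0)|>13.$$

For $w\in[1/2,3/2]$, the bound $|y_i|\le1$ gives

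$$\big|w\psi'(wy_i)-\psi'(-y_i)-(w-1)\psi'(0)\big|\le2w^2+2\le13/2.$$

Thus $w\psi'(wy_i)-\psi'(-y_i)$ has opposite signs at $w=1/2$ and $w=3/2$. Let $w_i$ be its smallest zero in this interval. The function

$$g_i(t)=\psi(w_it)+\psi(-t)$$

satisfies $g_i'(y_i)=0$, and $5/8\le g_i''(t)\le13/2$ for $|t|\le\sqrt{5/\delta}$.

Take $a_i=hw_iu_i$ and $a_{d+i}=-hu_i$ for $i\le d$, and let the remaining data vectors be zero. Take $\omega=1/(h^2\phi''(0))$, and let $\Omega$ have radius $1/\sqrt\delta$. Then

$$F(x)=\frac1n\sum_{i=1}^dg_i(u_i^\top x)+\text{constant}.$$

The point $x_*=G^{-1/2}y$ lies in $\Omega$ and minimizes every term. For all $x\in\Omega$, the bounds on $g_i''$ give

$$\frac1{4n}\|G^{1/2}x-y\|^2\le F(x)-F_*\le\frac4n\|G^{1/2}x-y\|^2.\tag{10}$$

**Its parameters.** Each $\nabla f_i$ is Lipschitz on $\Omega$ with constant $2\cdot\frac94\cdot5\le L'\triangleq23$. By (10), $F(0)-F_*\le4/n$.

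For $x\in\Omega$ we have $\|x-x_*\|^2\le4/\delta$. Also, (10) gives $\|x-x_*\|^2\le4n(F(x)-F_*)/\delta$. Since $\min\{1,t\}\le t^{2\theta}$ for $t\ge0$,

$$\|x-x_*\|^2\le\frac4\delta\big(n(F(x)-F_*)\big)^{2\theta}.$$

So the HEB condition holds with $c'^2=4n^{2\theta}/\delta$. For the accuracy $\epsilon'=\eta^2/(4n)$, we obtain

$$\frac{L'c'^2}{\epsilon'^{\,1-2\theta}}=\frac{92\,n}\delta\Big(\frac4{\eta^2}\Big)^{1-2\theta}\le\frac{368\,n}{\eta^2\delta}\le\kappa.\tag{11}$$

Now replace $F(x)$ by $AF(x/B)$ and $\Omega$ by $B\Omega$, where $A=\epsilon/\epsilon'$ and $B^2=AL'/L$. This changes the smoothness constant to $L$ and the accuracy to $\epsilon$. It changes the growth parameter to $Bc'A^{-\theta}$, which is at most $c$ by (11). The initial gap becomes at most $16\epsilon/\eta^2$, which is at most $\epsilon_0$ for large $C$. The rescaled instance therefore belongs to $\mathcal P(\phi,n,L,c,\theta,\epsilon_0)$.

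**The simulation.** The weight and the radius do not depend on $G$. Each data vector is a multiple of some $u_i$, with a coefficient that can be computed from $y$. Hence one linear measurement of $G$ simulates any linear measurement of $\Gamma$.

After undoing the rescaling, the method's output is $\hat x=G^{1/2}\alpha$ for a known vector $\alpha$. Whenever the method succeeds, (10) gives

$$\|G\alpha-y\|^2\le4n\epsilon'=\eta^2.$$

Theorem 5 now yields $T\ge\sigma r/\sqrt\delta\gtrsim\min\{\sqrt{n\kappa},n^{4/3}\}$. $\square$

Theorem 2 applies to each of the five losses in the experiments of [1], with a Euclidean ball in place of the $\ell_1$ penalty or constraint used there. In the statements below, we assume the hypotheses of Theorem 2 and $\kappa\le n^{5/3}$.

**$\ell_p$ regression.** For even $p\ge4$, take $\phi(t)=(t-1)^p$ and $\theta=1/p$. The weight can be absorbed into the data and the labels, since $\omega(a_i^\top x-1)^p=(\omega^{1/p}a_i^\top x-\omega^{1/p})^p$. Theorem 2 and Proposition 3 show that the optimal number of inner products is

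$$\Theta\left(\frac{c\sqrt{nL}}{\epsilon^{1/2-1/p}}\right)+O\Big(n\log\frac{\epsilon_0}\epsilon\Big).$$

In this range, the term $Lc^2/\epsilon^{1-2/p}$ of [1] can be reduced to its geometric mean with $n$, and no inner-product method can reduce it further.

**Least squares.** Take $\phi(t)=(t-1)^2$ and $\theta=1/2$. Reducing the gap by a sufficiently large constant factor takes $\Theta(c\sqrt{nL})$ inner products.

**Classification and robust regression.** The logistic loss $\log(1+e^{-t})$ and the squared hinge loss $(1-t)_+^2$ are regular. So is the Huber loss of $t-b$, for a nonzero label $b$ strictly inside its quadratic region. For these losses the weight $\omega$ only changes the units of the objective, which leaves $\kappa$ unchanged. Each of them therefore requires $\Omega(\sqrt{n\kappa})$ inner products in the worst case.
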